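# THE SHARP HÖLDER EXPONENT FOR A QUASILINEAR PARABOLIC CONTROL PROBLEM WITH SQUARE INTEGRABLE BOUNDARY FLUX

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the solution of
$$y_t-\sum_{i=1}^n\partial_i[\lambda_i(y,v_0)\partial_iy]+\sum_{i=1}^nB_i(y,v_1)\partial_iy=f(x,t,v_2)$$
in a smooth bounded domain depends on the control $v=(v_0,v_1,v_2)$. The equation is uniformly parabolic, the coefficients and the source are bounded and Lipschitz in $(y,v)$, the boundary flux is in $L_2$, and the states are confined to a fixed interval. We prove that the state is Hölder continuous in $v$ with exponent $1/4$ in the energy norm. Its boundary trace in $L_2$ and the boundary tracking functional are Hölder continuous with exponent $1/2$. For every $n\ge3$, none of these exponents can be increased over this class of problems. The examples have smooth anisotropic conductivities, with an ellipticity ratio that depends on the exponent to be excluded. In particular, the Lipschitz estimate stated for this problem by Farag, Talaat and Kamal fails.

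**AMS Subject Classification:** 49J20, 49K40, 35K59, 35B30

**Key Words:** optimal control, quasilinear parabolic equation, continuous dependence, sharp Hölder exponent

## 1. Introduction

Models of heat transfer with temperature dependent material laws lead to control problems for quasilinear parabolic equations [1,2]. Their analysis usually starts from a bound for the increment of the state in terms of the increment of the control. For bounded states and square integrable data, Farag, Talaat and Kamal [1, Theorem 3.1] state a Lipschitz bound in the energy norm and deduce that the cost is continuous. Their proof uses a quoted uniform bound for $\nabla y$. That bound would force the boundary flux to be bounded, so it is not available for a general flux in $L_2$.

In this work we find the estimate that does hold. The exponent is $1/4$ for the state, and $1/2$ for its trace and for the cost (Theorem 3.1). Conversely, for $n\ge3$ and each $\gamma>1/4$ we construct a single problem in which the exponents $\gamma$, $2\gamma$, $2\gamma$ all fail (Theorem 4.1). The control in this example only adds a constant to the source.

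When the data are regular enough to give continuous states, the control-to-state maps of related problems are known to be differentiable [3,4]. For the Cauchy problem, continuous dependence on the nonlinearities in Lebesgue norms is studied in [5-7]. We know of no earlier determination of the exponent for a flux in $L_2$.

Several of our tools are classical. Lemma 3.1 is a weighted, quantitative form of Artola's truncation argument for uniqueness [8]; see also [9]. The passage from a growth bound for a measure to a trace inequality goes back to Morrey [10]. The example exploits the fact that a nondivergence operator with one singular point can have unbounded adjoint solutions [11,12]. The main task is to produce such an operator, with an almost extremal singularity, by linearizing a smooth quasilinear equation at one of its own bounded solutions.

## 2. Formulation of the Problem

Let $D\subset\mathbb R^n$ be a bounded domain with smooth boundary $\Gamma$ and exterior normal $\nu$. Put $\Omega_t=D\times(0,t)$, $S_t=\Gamma\times(0,t)$, $\Omega=\Omega_T$ and $S=S_T$. The control set $V$ is a product of three closed balls of $l_2$, centred at $0$ and of positive radii. The state $y=y(v)$ solves
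$$
\begin{gathered}
y_t-\sum_i\partial_i[\lambda_i(y,v_0)\partial_iy]+\sum_iB_i(y,v_1)\partial_iy=f(x,t,v_2)\quad\text{in }\Omega,\\
y(\cdot,0)=\phi,\qquad \sum_i\lambda_i(y,v_0)\nu_i\partial_iy=g\quad\text{on }S .
\end{gathered}\tag{1}
$$
For given $\beta\ge0$ and $\omega_m\in l_2$, the cost is
$$J_\beta(v)=\int_S(y-f_0)^2+\beta\sum_{m=0}^2\|v_m-\omega_m\|_{l_2}^2 .\tag{2}$$

**Assumption 2.1.** $\phi\in L_2(D)$ and $g,f_0\in L_2(S)$.

**Assumption 2.2.** We have $0<\nu_0\le\lambda_i\le\mu_0$ and $|B_i|,|f|\le L$. The functions $\lambda_i,B_i$ are $L$-Lipschitz in the state and in the control. The function $f$ is measurable in $(x,t)$ and $L$-Lipschitz in the control.

Coefficients given only for $y$ in an interval are extended by their endpoint values.

**Definition 2.1.** A solution of (1) is a function $y\in V_2^{1,0}(\Omega)=C([0,T];L_2(D))\cap L_2(0,T;W_2^1(D))$ that satisfies (1) in the usual weak sense. The norm of this space is $\sup_t\|y(t)\|_{L_2(D)}+\|\nabla y\|_{L_2(\Omega)}$.

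Freezing the coefficients and applying Schauder's theorem gives a solution. The linear energy inequality bounds its norm independently of $v$. Uniqueness is contained in Corollary 3.1 below.

**Definition 2.2.** Fix numbers $y_{\min}<y_{\max}$. A control $v\in V$ is admissible if $y_{\min}\le y(v)\le y_{\max}$ almost everywhere.

Throughout, $d$ is a smooth, 1-Lipschitz function on $\overline D$ with $0<d\le\operatorname{dist}(\cdot,\Gamma)$ in $D$ and $d=\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$.

## 3. The Stability Theorem

We first compare two problems, with the controls suppressed from the notation. Let $y$ correspond to $(\lambda_i,B_i,f,\phi,g)$ and $\bar y$ to $(\bar\lambda_i,\bar B_i,\bar f,\bar\phi,\bar g)$. Suppose that, for some $\varepsilon\in(0,1]$,
$$|\bar\lambda_i-\lambda_i|\le\varepsilon,\qquad|\bar B_i-B_i|\le\varepsilon,\qquad\bar f-f\le\varepsilon .$$
Put $w=\bar y-y$ and
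$$a_i=\int_0^1\bar\lambda_i(y+sw)\,ds,\qquad b_i=\int_0^1\bar B_i(y+sw)\,ds .$$
Let $H(s)=\min(1,s_+/\varepsilon)$ and $W=wH(w)$. Then $W\ge0$ and $w_+-\varepsilon\le W\le w_+$.

**Lemma 3.1.** *For every smooth positive function $\eta$ on $\overline D$ and every $t\le T$,*
$$
\begin{aligned}
&\frac12\int_DW(t)\eta+\int_{S_t}W\sum_i(a_i\partial_i\eta+b_i\eta)\nu_i
\le\int_{\Omega_t}W\sum_i(a_i\partial_i^2\eta+b_i\partial_i\eta)\\
&\qquad+C\varepsilon\int_{\Omega_t}\Big[\eta(1+|\nabla y|^2)+\frac{|\nabla\eta|^2}{\eta}\Big]
+\int_D(\bar\phi-\phi)_+\eta+\int_{S_t}(\bar g-g)_+\eta ,
\end{aligned}\tag{3}
$$
*where $C$ depends only on $n,\nu_0,\mu_0,L$.*

*Proof.* The function $a_iw$ is the difference of the values of a primitive of $\bar\lambda_i$ at $\bar y$ and at $y$, and similarly for $b_iw$. Hence $w_t=\operatorname{div}F+F_0$ with boundary flux $\bar g-g$, where
$$
\begin{aligned}
F_i&=\partial_i(a_iw)+O(\varepsilon|\nabla y|)=\bar\lambda_i(\bar y)\partial_iw+O\big((|w|+\varepsilon)|\nabla y|\big),\\
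F_0&=\bar f-f-\sum_i\partial_i(b_iw)+O(\varepsilon|\nabla y|).
\end{aligned}\tag{4}
$$
Test this equation with $H(w)\eta$. The time derivative produces $\int_0^wH$, which lies between $W/2$ and $w_+$. Let $\chi$ be the indicator of $\{0<w<\varepsilon\}$. The second expression for $F_i$ gives
$$\eta H'(w)F\cdot\nabla w\ge\frac{\nu_0}{2\varepsilon}\chi\eta|\nabla w|^2-C\varepsilon\eta|\nabla y|^2 .$$
In the terms $H(w)\partial_i(a_iw)\partial_i\eta$ and $H(w)\partial_i(b_iw)\eta$, integrate by parts. This produces the two sums in (3), together with errors bounded by
$$C\chi|\nabla w|(\eta+|\nabla\eta|)\le\frac{\nu_0}{2\varepsilon}\chi\eta|\nabla w|^2+C\varepsilon\Big(\eta+\frac{|\nabla\eta|^2}\eta\Big).$$
The other terms are bounded by the second line of (3), since $0\le H\le1$. ∎

**Corollary 3.1.** (i) *If $\bar\lambda_i=\lambda_i$, $\bar B_i=B_i$ and $\bar f\le f$, then for $t\le T$*
$$\|w_+(t)\|_{L_1(D)}+\|w_+\|_{L_1(S_t)}\le C\big(\|(\bar\phi-\phi)_+\|_{L_1(D)}+\|(\bar g-g)_+\|_{L_1(S_t)}\big),\tag{5}$$
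*with $C$ independent of the initial and boundary data. In particular, solutions are unique and the comparison principle holds.*

(ii) *If $\bar\phi=\phi$, $\bar g=g$ and $|\bar f-f|\le\varepsilon$, then for $0<r\le1$*
$$\sup_t\|w(t)\|_{L_1(D)}+\|w\|_{L_1(S)}+r\int_\Omega\frac{|w|}{(d+r)^2}\le C\varepsilon ,\tag{6}$$
*with $C$ independent of $\varepsilon$ and $r$.*

*Proof.* Take $\eta=e^{-\kappa d}$ with $\kappa=(1+\sqrt nL)/\nu_0$. The sum in the boundary term of (3) is then at least $1$. Gronwall's lemma gives (5) on letting $\varepsilon\to0$. In case (ii) it bounds the first two terms of (6), with $w_+$ in place of $w$.

Next take $\eta=1+r\log(1+d/r)$. Both $\eta$ and $\nabla\eta$ are bounded uniformly in $r$, and
$$\sum_ia_i\partial_i^2\eta\le C-\nu_0r(d+r)^{-2}.$$
The bounds just obtained and (3) give $r\int_\Omega W(d+r)^{-2}\le C\varepsilon$. Since $r\int_\Omega(d+r)^{-2}\le C$, we may replace $W$ by $w_+$. Exchanging $y$ and $\bar y$ proves (6). ∎

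**Theorem 3.1.** *Under Assumptions 2.1 and 2.2 there is a constant $C$ such that, for all admissible $v,\bar v$,*
$$\|y(\bar v)-y(v)\|_{V_2^{1,0}(\Omega)}\le C\|\bar v-v\|^{1/4},\tag{7}$$
$$\|y(\bar v)-y(v)\|_{L_2(S)}+|J_\beta(\bar v)-J_\beta(v)|\le C\|\bar v-v\|^{1/2}.\tag{8}$$

*Proof.* Put $\varepsilon=L\|\bar v-v\|$ and $r=\sqrt\varepsilon$. We may assume that $\varepsilon$ is positive and small. Since $|w|\le C$, estimate (6) gives $\|w\|_{L_2(S)}^2\le C\varepsilon$. The Cauchy–Schwarz inequality then gives (8).

To prove (7), put
$$I=\int_\Omega w^2|\nabla y|^2<\infty,\qquad G=|\nabla w|+|w||\nabla y|+\varepsilon(1+|\nabla y|).$$
By (4), $|F|+|F_0|\le CG$. Testing with $w$ and using $\|w\|_{L_2(\Omega)}^2\le C\varepsilon$, we get
$$\sup_t\|w(t)\|_{L_2(D)}^2+\|G\|_{L_2(\Omega)}^2\le C(I+\varepsilon).\tag{9}$$
It therefore suffices to prove $I\le Cr$.

*Step 1: removal of the flux.* Let $\mathcal L$ be the linear parabolic operator in (1), with coefficients evaluated at $y$. Let $u$ solve $\mathcal Lu+r^{-2}u=0$ with initial value $0$ and flux $g$. Test with $u$ and use the trace inequality
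$$\|u\|_{L_2(S)}^2\le Cr\big(\|\nabla u\|_{L_2(\Omega)}^2+r^{-2}\|u\|_{L_2(\Omega)}^2\big).$$
This gives $\|\nabla u\|_{L_2(\Omega)}^2\le Cr$.

The function $z=y-u$ has zero flux and a bounded initial value, and $\mathcal Lz+r^{-2}z=f+r^{-2}y$. By the maximum principle $|z|\le C$, so $|\mathcal Lz|\le Cr^{-2}$. Define a measure by
$$d\mu=\big(1_{\{d<r\}}|\nabla z|^2+1_{\{d\ge r\}}|\nabla y|^2\big)\,dx\,dt .$$
Then
$$I\le Cr+2\int w^2d\mu,\qquad\mu(\Omega)\le C,\qquad\mu\{d<r,\ t<r^2\}\le Cr .\tag{10}$$
For the last inequality, test the equation for $z$ with $z\chi^2$, where $\chi=1$ on $\{d<r\}$, $\chi=0$ on $\{d>2r\}$ and $|\nabla\chi|\le C/r$.

*Step 2: growth of $\mu$.* For $X=(x,t)\in\Omega$, let $Q_s(X)$ be the ball of radius $s$ in $\Omega$ for the metric $\max(|x-x'|,|t-t'|^{1/2})$. The function
$$\ell(X)=\min(\sqrt t,\ d(x)+r)$$
is 1-Lipschitz for this metric. We claim that, for some $\alpha\in(0,1)$,
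$$\mu(Q_s(X))\le Cs^n\big(s/\ell(X)\big)^{2\alpha}\qquad\text{for }s\le\ell(X)/20 .\tag{11}$$

We use the De Giorgi–Nash estimate [13, Ch. III]. Let $l\le\sqrt t/2$, let $h$ and $\mathcal Lh$ be bounded in $Q_l(X)$, and let $h$ have zero flux on the part of $S$, if any, that this cylinder meets. Then
$$\operatorname{osc}_{Q_{2s}(X)}h\le C(s/l)^\alpha\big(\sup|h|+l^2\sup|\mathcal Lh|\big)\qquad\text{for }s\le l/4 .$$
The boundary case reduces to the interior case by flattening and even reflection. Caccioppoli's inequality bounds $\int_{Q_s(X)}|\nabla h|^2$ by $Cs^n$ times the square of the right side.

Take $l=\ell(X)/3$. If $Q_s(X)$ meets $\{d\ge r\}$, then $d(x)\ge l$, and the estimate applies to $h=y$. If it meets $\{d<r\}$, then $l\le r$, and we use $h=z$. This proves (11).

*Step 3: small scales.* For $j$ larger than a fixed constant, let $w_j(X)$ be the mean of $w$ over $Q_s(X)$, where $s=2^{-j}\ell(X)$. The equation $w_t=\operatorname{div}F+F_0$ gives the parabolic Poincaré estimate
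$$|w_{j+1}(X)-w_j(X)|^2\le Cs^{-n}\int_{Q_s(X)}G^2 .$$
Indeed, for small $s$ the set $B_s(x)\cap D$ is star-shaped with respect to a ball of radius comparable to $s$. One applies the spatial Poincaré inequality, and controls the variation in time of a weighted mean by testing with a bump function in that ball.

If $X'\in Q_s(X)$, then $\ell(X')$ is comparable to $\ell(X)$ and $X\in Q_{2^{1-j}\ell(X')}(X')$. Fubini's theorem and (11) therefore give
$$\|w_{j+1}-w_j\|_{L_2(\mu)}\le C2^{-j\alpha}\|G\|_{L_2(\Omega)} .$$
Since $w_j\to w$ almost everywhere, summation and (9) yield
$$\int|w-w_j|^2d\mu\le C4^{-j\alpha}(I+\varepsilon).\tag{12}$$

*Step 4: the means.* Constants denoted by $C_j$ may depend on $j$. The same use of Fubini's theorem, followed by (6), gives
$$\int_{\{t\ge r^4\}}w_j^2\,d\mu\le C_j\int_{\{t\ge r^4/2\}}|w|\Big(\frac1t+\frac1{(d+r)^2}\Big)\le C_j\Big(\varepsilon\log\frac1r+\frac\varepsilon r\Big)\le C_jr .$$
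By (10), the set $\{t<r^4,\ d<r\}$ contributes at most $Cr$ to $\int w_j^2d\mu$.

It remains to consider $X=(x,t)$ with $t<r^4$ and $d(x)\ge r$. Put $s=\sqrt t=\ell(X)$ and
$$\eta(x')=\exp\big(-\sqrt{1+|x'-x|^2/s^2}\big).$$
Then $s|\nabla\eta|+s^2|D^2\eta|\le C\eta$. On $\Gamma$ we have $\eta\le\exp(-s^{-1/2})\le Cs^{n+1}$. Testing (1) with $y\eta$ gives $\int_{\Omega_{2s^2}}\eta|\nabla y|^2\le Cs^n$. By (6), the boundary term in (3) has absolute value at most $C\varepsilon s^n$. Gronwall's lemma on $[0,2s^2]$, applied to (3) for both signs of $w$, gives
$$\sup_{t'\le2s^2}\int_D|w(t')|\eta\le C\varepsilon s^n .$$
Hence $|w_j(X)|\le C_j\varepsilon$. Altogether, $\int w_j^2d\mu\le C_jr$.

With (10) and (12) we obtain $I\le C4^{-j\alpha}(I+\varepsilon)+C_jr$. Fixing $j$ large gives $I\le Cr$. ∎

## 4. The Sharpness Theorem

We shall construct stationary states with thin, highly conducting layers along four boundary sectors that meet at a point. The conductivity is large in the $x_1$ direction in two of the sectors, and in the $x_2$ direction in the other two. These layers concentrate added heat near the vertex. A source of size $\varepsilon$ then changes the state by a fixed amount in a region of diameter at least about $\sqrt\varepsilon$.

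Fix $p\in(0,1)$; it will be taken close to $1$. For $x=(x',x_3)$ in the half-space $x_3\ge0$ of $\mathbb R^3$, write
$$\rho=|x'|,\qquad\zeta=(x_1^2-x_2^2)/\rho^2,\qquad x^*=(x_2,x_1,x_3).$$
A function $u$ is called symmetric if $u(x^*)=u(x)$, and odd if $u(x^*)=-u(x)$.

**Lemma 4.1.** *There are $c_0>0$, $\theta\in(0,1/10)$ and a symmetric function $\psi_0$, homogeneous of degree $p$ and smooth on $\{x_3\ge0\}\setminus\{0\}$, such that:*

(a) *$\psi_0\ge c_0|x|^p$ and $\Delta\psi_0\le-c_0|x|^{p-2}$;*

(b) *$\partial_1^2\psi_0\le-c_0|x|^{p-2}$ in $N_1=\{|x_2|\le2|x_1|,\ 0\le x_3\le\theta\rho\}$;*

(c) *$\partial_3\psi_0\le0$ where $x_3=0$ and $|\zeta|\le4\theta$.*

*Proof.* For small $\sigma>0$ and $q\ge1$ define, on $\mathbb R^2$,
$$X_1=(x_1^2+\sigma^2x_2^2)^{1/2},\qquad X_2=(x_2^2+\sigma^2x_1^2)^{1/2},$$
$$h=X_1^p+X_2^p+(X_1^{-q}+X_2^{-q})^{-p/q}.$$
Let $|x_1|=1$ and $|x_2|\le2$. Then
$$\partial_1^2X_1^p=-p(1-p)+O(\sigma^2),\qquad X_i\ge\sigma,\qquad0\le\partial_1^2X_i\le4\sigma .$$
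The last two terms of $h$ are concave and nondecreasing in $(X_1,X_2)$. At these points their first derivatives with respect to $X_1,X_2$ are at most $C\sigma^{p-1}$, uniformly in $q$. So they contribute at most $C\sigma^p$ to $\partial_1^2h$. Fix $\sigma$ so small that $\partial_1^2h<0$ at these points for every $q$.

Let $Ph$ be the Poisson extension of $h$, which exists because $p<1$. It is positive, homogeneous of degree $p$, and smooth up to the boundary away from $0$. Moreover,
$$\partial_3Ph(x',0)=\frac1{4\pi}\int_{\mathbb R^2}\frac{h(x'+z)+h(x'-z)-2h(x')}{|z|^3}\,dz .$$
Take $x'=(1,1)$. By concavity in $(X_1,X_2)$ and homogeneity, the numerator is at most $C\min(|z|^2,|z|^p)$, uniformly in $q$. As $q\to\infty$,
$$h\to\tfrac32(X_1^p+X_2^p)-\tfrac12|X_1^p-X_2^p| .$$
The limiting numerator is at most $-c|z_1-z_2|+C|z|^2$ for small $z$. By Fatou's lemma the integral tends to $-\infty$. Fix $q$ so that it is negative. Since $h$ is even in each variable, $\partial_3Ph<0$ on all four boundary rays where $\zeta=0$.

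Put $\psi_0=Ph-c|x|^p$ with $c>0$ small. Since $\Delta|x|^p=p(p+1)|x|^{p-2}$, (a) holds. Continuity and homogeneity give (b) and (c) for small $\theta$ and $c_0$. ∎

For $0<\delta<\theta$ define
$$N_2=N_1^*,\qquad P_1=\{\zeta\ge3\theta,\ 0\le x_3\le\delta\rho\}\subset N_1,\qquad P_2=P_1^* .$$

**Lemma 4.2.** *There is $M\ge1$ such that the following holds for all small $\delta$, with $K=M/\delta$. There is a function $\psi\ge c_0|x|^p$, homogeneous of degree $p$ and smooth on $\{x_3\ge0\}\setminus\{0\}$, with $\partial_3\psi\le0$ on $\{x_3=0\}$. It satisfies*
$$a_1\partial_1^2\psi+a_2\partial_2^2\psi+\partial_3^2\psi\le-c_0|x|^{p-2}\tag{13}$$
*at $x$ whenever, for $i=1,2$,*
$$a_i\ge1,\qquad a_i=1\ \text{ if }x\notin N_i,\qquad a_i=K\ \text{ if }x\in P_i .\tag{14}$$

*Proof.* Let $\chi\ge0$ be smooth and even, with $\chi(\zeta)=0$ for $|\zeta|\le3\theta$ and $\chi(\zeta)=1$ for $|\zeta|\ge4\theta$. Let $\Theta\ge0$ be smooth on $[0,\infty)$ and supported in $[0,1)$, with $\Theta'(0)=-1$. Put
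$$\psi=\psi_0+A\delta\rho^p\chi(\zeta)\,\Theta\big(x_3/(\delta\rho)\big).$$
By Lemma 4.1(c), a fixed large $A$ gives $\partial_3\psi\le0$ on the boundary.

The added term is supported in $P_1\cup P_2$. Its second derivatives in $x_1,x_2$ are $O(\delta|x|^{p-2})$, and its Laplacian is $O(\delta^{-1}|x|^{p-2})$. Thus $\partial_i^2\psi\le-\frac12c_0|x|^{p-2}$ in $N_i$ for small $\delta$.

The left side of (13) equals $\Delta\psi+\sum_{i=1,2}(a_i-1)\partial_i^2\psi$. Outside $P_1\cup P_2$, inequality (13) follows from Lemma 4.1(a). In $P_i$ the left side is at most
$$\big[C/\delta-c_0(K-1)/2\big]|x|^{p-2},$$
and (13) follows for large $M$. ∎

We now define the equation. Choose $k\in C^\infty(\mathbb R)$ with $1\le k\le K$ such that $k=1$ outside $(1,3)$, $k=K$ on $[1+\delta,2]$, and $k'\ge0$ on $[1,2]$. Put
$$\lambda_1(y)=k(y),\qquad\lambda_2(y)=k(-y),\qquad\lambda_i=1\ \ (i\ge3),\qquad B_i=b,\tag{15}$$
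where $b=1/2$ if $n=3$ and $b=0$ if $n\ge4$.

Let $E\subset\{x_3>0,\ |x|<1/10\}$ be a smooth domain in $\mathbb R^3$ with $E^*=E$ that contains a half-ball $\{x_3>0,\ |x|<R_0\}$. For $n=3$ put $D=E$. For $n\ge4$ put
$$D=\{(x_1,x_2,z)\in\mathbb R^2\times\mathbb R^{n-2}:(x_1,x_2,|z|-n)\in E\}.$$
In the latter case all our data are invariant under rotations of $z$, and by uniqueness so are the solutions. We regard them as functions on $E$, with equivalent norms. In both cases the equation becomes $y_t=\mathcal A(y)+f$ in $E$, where
$$\mathcal A(u)=\frac1m\sum_{i=1}^3\partial_i\big[m(\lambda_i(u)\partial_iu-bu)\big],\qquad m=(1+x_3/n)^{n-3}\in[1,2].$$
The operator $\mathcal A$ commutes with $u(x)\mapsto-u(x^*)$. It differs from $\sum_i\partial_i[\lambda_i(u)\partial_iu]$ by a linear first order term of absolute value at most $|\nabla u|$.

We shall use the following comparison principle (cf. [14, Theorem 10.7]). Let $O\subset E$ be open and $u,\bar u\in W_2^1(O)$. If $\mathcal A(u)\ge\mathcal A(\bar u)$ weakly and $w=(u-\bar u)_+$ has zero boundary values, then $w=0$. Indeed, testing with $w/(w+\iota)$ bounds $\|\nabla\log(1+w/\iota)\|_{L_2}$ independently of $\iota>0$. Poincaré's inequality then forces $w=0$ as $\iota\to0$.

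Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\mathcal C$ be the set of finite sums
$$e(\rho)=\sum_{i=1}^j\chi_0(\rho/r_i)\big(1-\chi_0(\rho/R_i)\big),\qquad4R_1<R_0,\quad0<2r_i<R_i,\quad2R_{i+1}<r_i .\tag{16}$$
Fix a smooth nondecreasing $h_0$ with $h_0(-s)=-h_0(s)$ and $h_0=1$ on $[\theta,\infty)$. Put $y_*=1+\delta^{3/4}$. For $e\in\mathcal C$ consider the problem
$$
\begin{gathered}
\mathcal A(Y)=0\ \text{ in }E,\\
Y=y_*h_0(\zeta)e(\rho)\ \text{ on }\{x_3=0,\ \rho<R_0\},\qquad Y=0\ \text{ on the rest of }\partial E .
\end{gathered}\tag{17}
$$

**Lemma 4.3.** *Let $\delta$ be sufficiently small. For each $e\in\mathcal C$, problem (17) has a unique solution $Y_e\in W_2^1(E)$. It is smooth and odd, and $|Y_e|\le y_*$. Denote its boundary flux by $g_e$. Then:*

(i) *$|\nabla Y_e|\le C/(|x|+r_j)$ and $|D^2Y_e|\le C/|x|^2$, with $C$ independent of $e$;*

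(ii) *$Y_e\le1-\delta$ outside $N_1\cap\{\zeta>0\}$;*

(iii) *$Y_e(x)\ge1+2\delta$ if $x\in P_1$ and $e=1$ on $[\rho/2,2\rho]$;*

(iv) *for fixed $e$, we have $\|Y_{e'}-Y_e\|_{L_1(E)}+\|g_{e'}-g_e\|_{L_1(\partial E)}\to0$ as $R\to0$, uniformly over all $e'\in\mathcal C$ that agree with $e$ on $[R,\infty)$.*

*Proof.* Schauder's fixed point theorem and the linear maximum principle give a solution with $|Y_e|\le y_*$. Comparison gives uniqueness, and hence oddness. The De Giorgi and Schauder estimates up to the boundary [14, Chs. 6, 8] give smoothness.

(i) Rescale to unit size a shell on which $|x|$ is comparable to a given radius, or the half-ball of radius $r_j$. The rescaled boundary data are bounded in $C^3$ independently of $e$. The same regularity estimates give (i).

(ii) Work in $E^+=E\cap\{x_1>x_2\}$, where $\zeta$ has the sign of $\xi=(x_1+x_2)/\sqrt2$. Let $(l,\vartheta)$, $0\le\vartheta\le\pi$, be polar coordinates in the $(\xi,x_3)$ half-plane. Define $U(\vartheta)$ by
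$$\Big(\frac{k(U)+1}2\sin^2\vartheta+\cos^2\vartheta\Big)U'=-\frac{1+\vartheta}{10},\qquad U(0)=y_* .$$
Then $-1/2<U'<0$ and $U\ge y_*-(\pi+\pi^2/2)/10>1/10$. In particular $\lambda_2(U)=1$.

The flux field of $U$ in the $(\xi,x_3)$ plane is homogeneous of degree $-1$, so only its angular component contributes to the divergence. This gives
$$\sum_i\partial_i[\lambda_i(U)\partial_iU]=-\frac1{10l^2}.$$
Since $l<1/10$ and $|\nabla U|\le1/(2l)$, we get $\mathcal A(U)\le0$.

On the part of $\partial E^+$ where $Y_e>0$ we have $U=y_*$. Near the line $l=0$ we have $Y_e<U$, because $Y_e$ is continuous and vanishes on that line. Comparison therefore gives $Y_e\le U$ in $E^+$.

For $\vartheta\le K^{-1/2}$ we have $U'\le-1/20$. Hence, for $\vartheta\ge K^{-1/2}$ and small $\delta$,
$$U\le1+\delta^{3/4}-\tfrac1{20}\sqrt{\delta/M}\le1-\delta .$$
For small $\delta$, the points of $E^+$ with $\vartheta<K^{-1/2}$ lie in $N_1\cap\{\zeta>0\}$. The other half of $E$ is treated in the same way, with $-\xi$ in place of $\xi$.

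(iii) Let the given point be $(z,z_3)$ with $z\in\mathbb R^2$, and put $l=\theta|z|/2$. Since $|\nabla\zeta|\le2/\rho$, we have $\zeta\ge\theta$ on the disc $|x'-z|<l$, and the boundary value there is $y_*$. By (ii) and oddness, $Y_e\ge-1$ above this disc. Define
$$\eta=l-\frac{|x'-z|^2}l,\qquad s=\frac{x_3+\delta l}\eta,\qquad s_0=\delta\Big(1+\frac2\theta\Big),$$
$$\Psi(s)=-2+(3+2\delta)\exp\big(-\kappa(s-s_0)\big),$$
where $\kappa=10C_1+13$ and $C_1=M(2+2/\theta)$. These two constants do not depend on $\delta$. Thus $\Psi(0)=1+O(\delta)\le y_*$ for small $\delta$.

Let $O=\{x_3>0,\ \eta>0,\ \Psi(s)>-1\}$. For small $\delta$ we have $s<1$ in $O$, so $O\subset E$ and $\eta\ge\delta l$ there. In $O$ we also have
$$\lambda_2(\Psi)=1,\qquad k'(\Psi)\ge0,\qquad|\nabla s|\le3/\eta^2,\qquad|\partial_i^2s|\le10s/\eta^2\quad(i=1,2).$$
Furthermore, $\Psi>1$ implies $s\le s_0+\delta$, so $k(\Psi)s\le C_1$ throughout $O$. Using $\Psi''=\kappa|\Psi'|$ and dropping nonnegative terms, we obtain
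$$\mathcal A(\Psi(s))\ge|\Psi'|\eta^{-2}(\kappa-10C_1-10-3)=0 .$$
Since $\Psi(s)\le Y_e$ on $\partial O$, the same holds in $O$. At $(z,z_3)$ we have $s\le s_0$, which proves (iii).

(iv) Take a sequence of such functions $e'$ with $R\to0$. By (i), a subsequence of $Y_{e'}$ converges weakly in $W_2^1(E)$ and locally in $C^1(\overline E\setminus\{0\})$. The limit solves (17) for $e$, so it equals $Y_e$. Since $|g_{e'}|\le C/|x|\in L_1(\partial E)$, dominated convergence proves (iv). ∎

From now on $\delta$ is fixed, and constants may depend on it.

**Lemma 4.4.** *There is $C_*$ with the following property. Let $|\phi|\le2$, $|f|\le1$ and $g\in L_2(S)$, where each $g(\cdot,t)$ is either $0$ or one of the functions $g_e$. Then the solution of (1), (15) satisfies $|y|\le C_*$.*

*Proof.* Let $u$ solve the linear problem with all $\lambda_i=1$, the same $b$, zero source, zero initial value and flux $g$. It is odd, so it vanishes on $\{x_1=x_2\}$. By Lemma 4.3(i) and oddness,
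$$|g|\le C|x_1-x_2|/|x|^2\quad\text{on }\{x_3=0,\ |x|<R_0/2\},$$
and $|g|\le C$ on the rest of $\partial E$.

On $E^+$ consider
$$Z=A_1\frac{x_1-x_2}{|x|+x_3}+A_2(1-|x|)+A_3(1-d)+A_4t ,$$
where $d$ is the function of Section 2 for the domain $E$. The quotient is bounded, nonnegative and harmonic. Its gradient is $O(1/|x|)$, and its exterior normal derivative on $\{x_3=0\}$ is $(x_1-x_2)/|x|^2$. Also $-\Delta(1-|x|)=2/|x|$ and $\partial_\nu(1-d)=1$.

Choose $A_1,A_2,A_3,A_4$ large, in this order. Then $Z$ is a nonnegative supersolution with flux at least $|g|$. It is also a weak supersolution, because $Z(t)\in W_2^1$ and its flux through a small sphere about $0$ tends to zero. Hence $|u|\le Z\le C$ in $E^+$, and $|u|\le C$ in $E$ by oddness.

All conductivities equal $1$ when $|y|\ge3$. So $u\pm(C+3+t)$ solve the nonlinear equation with sources $\pm1$ and flux $g$. By Corollary 3.1(i), $y$ lies between these two functions. ∎

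**Lemma 4.5.** *There is $c_1>0$ such that, for each $R\in(0,R_0/4)$ and all sufficiently small $r>0$, the following holds. Put*
$$\varepsilon=r^{2p},\qquad\tau=|\log r|^{-2}.$$
*Let $e\in\mathcal C$ equal $1$ on $[2r,R]$, and let $y$ have initial value $Y_e$, flux $g_e$ and source $\varepsilon$. Then, for some $s\in[r,R/4]$,*
$$y-Y_e\ge c_1\quad\text{on }\{x_3\ge0,\ s\le|x|\le2s\}\times[\tau/2,\tau].\tag{18}$$

*Proof.* Put $w=y-Y_e$. The function $Y_e$ is a stationary solution with source $0$, so comparison gives $w\ge0$. Comparing $y$ with its time translates shows that $w$ is nondecreasing in $t$. Lemma 4.4 gives $w\le C$. Since the data are smooth, $w$ is continuous. Put
$$a_i=\int_0^1\lambda_i(Y_e+\sigma w)\,d\sigma,\qquad t_0=\tau/4,\qquad R'=(\tau/c_0)^{1/p}.$$
Note that $a_3=1$. For small $r$ we have $R'\le R/4$ and $R'^2\le t_0$, and also
$$c_0|x|^{p-2}\ge1+|\nabla\psi|\qquad\text{for }0<|x|\le R'.\tag{19}$$

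Let $\Phi\ge0$ be a $C^2$ function supported in $\{|x|\le R'\}$, with $\Phi(\cdot,t_0)=0$ and $\partial_3\Phi\ge0$ on $\{x_3=0\}$. Test the equation for $w$ with $\Phi$ and integrate by parts once more. The boundary term is the integral of $w(\partial_3\Phi+b\Phi)\ge0$. Dropping it gives
$$\varepsilon\int_0^{t_0}\!\!\int_Em\Phi\le-\int_0^{t_0}\!\!\int_Emw\Big(\Phi_t+\sum_ia_i\partial_i^2\Phi-|\nabla\Phi|\Big).\tag{20}$$

Fix a smooth, positive, nondecreasing function $F_1$ that is constant on $[0,1]$ and equals the identity on $[2,\infty)$. Put $\psi_r=r^pF_1(\psi/r^p)$. This function is smooth, and $\partial_3\psi_r\le0$ on the boundary. For a fixed $C_2\ge5$, we have $\psi_r=\psi$ for $|x|\ge C_2r$. For $|x|\le C_2r$ we have $\psi_r\le Cr^p$ and $|\nabla\psi_r|+|D^2\psi_r|\le Cr^{p-2}$.

For small $r$ we may take $\Phi=(t_0-t-\psi_r)_+^3$ in (20). This function satisfies
$$\Phi_t+\sum_ia_i\partial_i^2\Phi-|\nabla\Phi|\ge3(t_0-t-\psi_r)_+^2\Big(-1-\sum_ia_i\partial_i^2\psi_r-|\nabla\psi_r|\Big).\tag{21}$$

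Suppose that $w(\cdot,t_0)\le\delta$ on $\{C_2r\le|x|\le R'\}$. By monotonicity the same holds at all earlier times. Lemma 4.3(ii), (iii) and the oddness of $Y_e$ then show that $a_1,a_2$ satisfy (14) in this region. By (13) and (19), the right side of (21) is nonnegative there. For $|x|\le C_2r$ it is at least $-Cr^{p-2}$. Since $\iint\Phi\ge c\tau^{4+3/p}$, inequality (20) gives
$$c\,r^{2p}\tau^{4+3/p}\le Cr^{1+p}.$$
This is false for small $r$, because $p<1$. Hence $w(x^0,t_0)>\delta$ at some point $x^0$ with $s=|x^0|\in[C_2r,R']$.

To spread this lower bound, write
$$\lambda_i(y)\partial_iy-\lambda_i(Y_e)\partial_iY_e=\lambda_i(y)\partial_iw+q_iw .$$
Here $|q_i|\le C/|x|$ by Lemma 4.3(i), and $q_3=0$. Since $w$ has zero flux, we may reflect it evenly across $\{x_3=0\}$. After parabolic rescaling by $s$, it solves a linear, uniformly parabolic equation in divergence form on $\{1/2<|x|<4\}$. The coefficients are uniformly bounded and the source is $\varepsilon s^2$.

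For nonnegative solutions of such equations, Harnack's inequality [15] bounds the supremum on a compact set at one time by a constant times the sum of the infimum at a fixed later time and the supremum of the absolute value of the source. Since $s^2\le t_0=\tau/4$, it gives
$$\delta<w(x^0,t_0)\le C\big(w(x,t_0+s^2)+\varepsilon s^2\big)\qquad\text{for }s\le|x|\le2s .$$
For small $r$ we obtain $w(x,t_0+s^2)\ge\delta/(2C)$. Monotonicity in $t$ now gives (18). ∎

**Theorem 4.1.** *Let $n\ge3$, $T>0$ and $\gamma>1/4$. There is a problem (1), (2) that satisfies Assumptions 2.1 and 2.2 and has the following properties.*

(a) *The $\lambda_i$ are smooth functions of $y$ alone. The $B_i$ equal $1/2$ if $n=3$, and $0$ if $n\ge4$. The source is $f=\sin v_{02}$, where $v_{02}$ is the first coordinate of $v_2$. The initial value belongs to $W_2^1(D)\cap L_\infty(D)$.*

(b) *Every control in $V$ is admissible, with $y_{\min}=1$.*

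(c) *There are nonzero controls $v^j\to0$ such that, for every $\beta\ge0$ and all $\omega_m$, the quotients*
$$\frac{\|y(v^j)-y(0)\|_{V_2^{1,0}(\Omega)}}{\|v^j\|^{\gamma}},\qquad\frac{\|y(v^j)-y(0)\|_{L_2(S)}}{\|v^j\|^{2\gamma}},\qquad\frac{J_\beta(v^j)-J_\beta(0)}{\|v^j\|^{2\gamma}}$$
*all tend to $+\infty$.*

*Proof.* We may assume $\gamma<1/2$. Choose $p<1$ with $(2-p)/(2p)<2\gamma$, and use the domain and coefficients constructed above.

We choose the radii in (16) inductively, starting from any $R_1\in(0,R_0/4)$. Given $R_j$, take $r_j<R_j/2$ so small that Lemma 4.5 applies to $(r_j,R_j)$, that $|\log r_j|\ge2^j$, and that $\tau_j=|\log r_j|^{-2}<T$. Let $e_j$ be the resulting sum with $j$ terms. Write $Y_j=Y_{e_j}$, $g_j=g_{e_j}$ and $\varepsilon_j=r_j^{2p}$, and let $s_j\ge r_j$ be the radius given by Lemma 4.5. By Lemma 4.3(iv), we can choose $R_{j+1}<r_j/2$ so small that, whatever the later choices are,
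$$\|Y_i-Y_j\|_{L_1(E)}+\|g_i-g_j\|_{L_1(\partial E)}\le r_j^4\qquad\text{for all }i>j .\tag{22}$$

Let $\phi$ be the $L_1$ limit of $Y_j$. Then $|\phi|\le2$, and $\phi\in W_2^1$ by Lemma 4.3(i). Define
$$g(\cdot,t)=g_j\ \text{ for }\tau_{j+1}<t\le\tau_j,\qquad g(\cdot,t)=0\ \text{ for }t>\tau_1 .$$
Lemma 4.3(i) gives $\|g_j\|_{L_2(\partial E)}^2\le C|\log r_j|$. Hence
$$\|g\|_{L_2(S)}^2\le C\sum_j|\log r_j|^{-1}<\infty .$$
By Lemma 4.4, $|y(v)|\le C_*$ for all $v\in V$.

Let $v^j$ have the single nonzero coordinate $v_{02}=\arcsin\varepsilon_j$. It belongs to $V$ for large $j$. Put $w_j=y(v^j)-y(0)$, which is nonnegative by comparison.

On $(0,\tau_j)$ the data $(\phi,g)$ differ from $(Y_j,g_j)$ by $O(r_j^4)$ in $L_1$, by (22). Apply (5) in both directions, first with source $0$ and then with source $\varepsilon_j$. It follows that $w_j$ differs from the function in (18) by $O(r_j^4)$, both in $L_\infty(0,\tau_j;L_1)$ and in $L_1(S_{\tau_j})$.

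Let $\Sigma_j=\{x_3>0,\ s_j\le|x|\le2s_j\}$, and let $\Sigma_j'$ be its flat face. For large $j$ we obtain
$$\int_{\Sigma_j}w_j(t)\ge cs_j^3\quad(\tau_j/2\le t\le\tau_j),\qquad\int_{\tau_j/2}^{\tau_j}\!\int_{\Sigma_j'}w_j\ge c\tau_js_j^2 .\tag{23}$$

By Hölder's inequality, the first bound gives $\|w_j(t)\|_{L_6(E)}\ge cs_j^{1/2}$. The Sobolev inequality in the three-dimensional domain $E$ yields
$$\|w_j\|_{V_2^{1,0}(\Omega)}\ge c(\tau_jr_j)^{1/2}\ge c\,\varepsilon_j^{1/(4p)}|\log\varepsilon_j|^{-1}.$$
The second bound in (23) and the Cauchy–Schwarz inequality yield
$$\|w_j\|_{L_2(S)}\ge c\tau_j^{1/2}r_j\ge c\,\varepsilon_j^{1/(2p)}|\log\varepsilon_j|^{-1}.$$
Take $f_0=y(0)|_S-|x|^{-p}$, where $x$ is the coordinate in $E$. This function is in $L_2(S)$ because $p<1$. Then
$$J_0(v^j)-J_0(0)=\int_S\big(2|x|^{-p}w_j+w_j^2\big)\ge c\tau_js_j^{2-p}\ge c\,\varepsilon_j^{(2-p)/(2p)}|\log\varepsilon_j|^{-2}.$$
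The penalty term in (2) changes by only $O(\varepsilon_j)$. Since $\|v^j\|/\varepsilon_j\to1$ and $1/(2p)<(2-p)/(2p)<2\gamma<1$, this proves (c).

Finally, add $C_*+1$ to $y$, $\phi$ and $f_0$, and translate the arguments of the $\lambda_i$ accordingly. This gives (b) with $y_{\max}=2C_*+1$, and it preserves (a) and (c). ∎

For $n=3$ the example satisfies Assumptions 2.1-2.5 of [1] and the restrictions (4) of that paper, with all bounds positive. Estimate (6) of [1] would give $\|w_j\|_{V_2^{1,0}(\Omega)}\le C\varepsilon_j$, contrary to (c). That estimate therefore needs a further hypothesis, such as the gradient bound used in its proof.

## 5. Conclusion

For bounded states and a boundary flux in $L_2$, the state of problem (1) depends on the control with Hölder exponent $1/4$ in the energy norm. Its trace and the cost do so with exponent $1/2$. This recovers, on the admissible controls, the continuity statements of [1] without a gradient bound. For $n\ge3$ the three exponents are the best possible over the class of problems considered. We have not determined the best exponents for $n\le2$, for isotropic conductivities, or for a prescribed ellipticity ratio.
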